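# Compact Group Steiner Tree Formulations That Imply the Multicut Constraints Can Require Nearly Exponential Edge Coefficients

Claude

*Autonomous unpublished manuscript*

The multicut formulation of the group Steiner tree problem has only edge variables and 0-1 coefficients, but it is not compact. Known compact formulations imply it by using auxiliary variables. We show that these advantages cannot be combined. We construct graphs with at most $N$ nodes, at most $3N$ edges and three groups with the following property. If a cost-independent linear system of polynomial size admits all group Steiner trees and implies the multicut constraints, then its projection onto the edge variables needs integer coefficients as large as $2^{N/\mathrm{polylog}\,N}$. The bound is unconditional and is optimal up to the polylogarithmic factor. The proof rests on a lower bound for the nonnegative rank of certain shifted matrices that holds however small the positive shift is.

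Keywords: Group Steiner tree, Extended formulation, Coefficient size, Nonnegative rank.

## 1. Introduction

An instance of the group Steiner tree problem (GSTP) consists of a graph $G=(V,E)$, nonnegative edge costs and disjoint node sets $V_1,\dots,V_m$, the groups. Any tree meeting all the groups is a group Steiner tree, and a cheapest one is sought. The problem goes back to Reich and Widmayer (1990). For its approximability, see Garg *et al*. (2000) and Hajiaghayi and Yun (2026).

Ferreira and de Oliveira Filho (2006) gave a formulation (mcut) in the edge variables and proved that its separation problem is NP-complete. Myung (2011) noted that it was the only published formulation using no other variables. He proved that a compact flow formulation and a formulation with $|V|$ node variables always give bounds at least as good. Can his comparison be improved, so that a compactly representable system in the edge variables alone, with small coefficients, does the same?

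We show that it cannot, even for three groups, where the GSTP is solved by shortest paths. On suitable sparse graphs with at most $N$ nodes, every cost-independent formulation with at most $r$ inequalities ($r\ge N$) that implies (mcut) needs coefficients $2^{N/(\log r)^{O(1)}}$ in the edge variables (Theorem 3). Myung's flow formulation needs at most $2^{O(N)}$. With polynomial coefficients and a compactly representable projection, $N/\mathrm{polylog}\,N$ auxiliary variables are necessary, so the number of his node variables is nearly optimal too (Corollary 4). These results concern exact implication of (mcut). For three groups, three quarters of its bound can be obtained with coefficients at most 2 (Proposition 1).

Goemans and Myung (1993) studied the projection of the bidirected Steiner tree relaxation onto the edge variables. Hojny (2020, 2021) proved coefficient lower bounds for integer formulations that have few inequalities in the original space, or that are strong in a different sense. Our bound applies to all small extended formulations, although their projections may have exponentially many facets.

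For this we need to bound the nonnegative rank of a matrix after an arbitrarily small $\varepsilon>0$ is subtracted from its entries, although the unshifted matrix has small nonnegative rank. Hrubeš (2020) raised this kind of problem in monotone complexity; see also Oliveira and Pudlák (2019). The closest result is the lifting theorem of Kothari *et al*. (2017), which requires an inverse polynomial shift; see also Part (2026). Theorem 2 holds for every positive shift, and we know of no earlier superpolynomial bound of this kind.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and $x(A)=\sum_{e\in A}x_e$. Logarithms have base 2. The edges joining different sets among $S_1,\dots,S_p$ form $\delta(S_1,\dots,S_p)$. Further, $\delta(S)=\delta(S,V\setminus S)$, and $E(S)$ is the set of edges inside $S$.

Fix a graph and its groups. A *formulation* is a rational linear system in $x\in\mathbb R^E$ and any auxiliary variables, whose projection $Q$ onto $x$ contains the incidence vector of every group Steiner tree. It does not depend on the costs.

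- Its *size* is its number of inequalities. Equations are not counted.
- Its *height* is the least $H$ such that $Q=\{x:Ax\ge b\}$ for integer $A,b$ with all entries at most $H$ in absolute value. This description may have any number of rows.
- Its LP value is denoted by $v(\cdot)$.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. It is infinite if some entry is negative.

## 3. Existing Formulations

### 3.1 The Multicut Formulation

A partition of $V$ is a *group-partition* if each part misses some group. The linear constraints of (mcut) are $x\ge0$ and

$$x(\delta(S_1,\dots,S_p))\ge1\quad\text{for all group-partitions }S_1,\dots,S_p.\tag{1}$$

We call a formulation *strong* if its projection satisfies these constraints. Since their coefficients are nonnegative, this is equivalent to having value at least $v(\text{mcut})$ for all nonnegative costs. In particular, (mcut) is strong and has height 1.

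### 3.2 Formulations with Auxiliary Variables

Myung's formulation (flow) bidirects the edges and adds a root with arcs to $V_1$. It has arc capacities $w\ge0$, of total 1 on the root arcs, and sets $x_{\{i,j\}}=w_{ij}+w_{ji}$. The capacities must support a unit flow from the root to each other group.

His formulation (sub3), a reduced form of one of Salazar (2000), has variables $x,y\ge0$ and constraints $y(V_k)\ge1$ for all $k$, $x(E)=y(V)-1$, and

$$x(E(S))\le y(S)-1\quad\text{whenever }S\text{ contains a group}.\tag{2}$$

Theorem 1 of Myung (2011) gives $v(\text{flow})=v(\text{sub3})\ge v(\text{mcut})$ for all nonnegative costs, so both are strong. For each group, (2) is a minimum cut condition and can be replaced by one flow. Hence, for three groups, both projections have formulations of size $O(|V|+|E|)$.

Consider an integer system $Ax+Bz\ge b$ with $t$ auxiliary variables $z$. Its projection is obtained by combining rows according to the extreme rays of $\{u\ge0:u^TB=0\}$. By Cramer's rule, each ray has a generator with at most $t+1$ nonzero entries, all absolute values of subdeterminants of $B$. If the entries of the system are at most $H$ in absolute value, then

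$$\text{height}\le((t+1)H)^{t+1}.\tag{3}$$

In (flow) with three groups, every column has a bounded number of nonzero entries, all $\pm1$. Hadamard's inequality therefore bounds its height by $2^{O(|V|+|E|)}$.

## 4. A New Compact Formulation

Small size and small height are compatible if some strength is given up.

**Proposition 1 :** For three groups there is a formulation of size $O(|V|+|E|)$ and height at most 2 whose value is at least $\frac34v(\text{mcut})$ for all nonnegative costs.

**Proof :** Impose $x\ge0$ and, for each ordering $(i,j,l)$ of the groups,

$$x(\delta(A))+x(\delta(B))\ge1\quad\text{if }V_i\subseteq A,\ A\cap V_j\subseteq B,\ B\cap V_l=\varnothing.\tag{4}$$

A group Steiner tree crossing neither cut would lie in $A$, hence in $B$, and would miss $V_l$. So (4) is valid.

Take two copies of $G$ with capacities $x$, and join each node of $V_j$ in the first copy to its twin by an uncapacitated arc. By max-flow min-cut, (4) says that a unit flow can go from $V_i$ in the first copy to $V_l$ in the second. This gives the size bound.

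The parts of a group-partition can be merged into possibly empty sets $S_1,S_2,S_3$ with $S_i\cap V_i=\varnothing$. Taking $A=V\setminus S_i$ and $B=S_l$ gives $x(\delta(S_i))+x(\delta(S_l))\ge1$. Summing over the three pairs gives $4x(\delta(S_1,S_2,S_3))\ge3$. Thus $\frac43x$ satisfies (1). □

## 5. A Bound on Nonnegative Rank

Let $M=n^4$, $X=[M]^n$ and $Y=\{0,1\}^{n\times M}$. A *pointer* $\alpha\in X$ selects from a *table* $\beta\in Y$ the string $\beta_\alpha=(\beta_{1,\alpha_1},\dots,\beta_{n,\alpha_n})$. Expectations $\mathbb E$, norms and densities $d(\cdot)$ refer to uniform probability measures unless stated otherwise.

A *local family of order $D$* consists of distributions $\mu_I$ on $\{0,1\}^I$, for $I\subseteq[n]$ with $|I|\le D$, such that $\mu_J$ is the marginal of $\mu_I$ whenever $J\subseteq I$.

**Theorem 2 :** Let $k\ge3$, $n\ge2$ and $D$ be integers, and let $\lambda\ge0$, with

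$$n\ge D\ge10k(\lambda+7\log n).$$

Let $(\mu_I)$ be a local family of order $D$ in which every nonzero probability of $\mu_I$ is at least $2^{-\lambda|I|}$. Let $f(z)=\sum_{|I|\le3}f_I(z_I)$, where each $f_I$ vanishes on the support of $\mu_I$. Suppose that $X_0\subseteq X$ and $Y_0\subseteq Y$ satisfy $d(X_0)+d(Y_0)\ge1+2^{-k}$. Then for every $\varepsilon>0$, the matrix $f(\beta_\alpha)-\varepsilon$ on $X_0\times Y_0$ has nonnegative rank at least $2^k$.

Step (i) of the proof adapts the rectangle decompositions of Göös *et al*. (2016, 2020) and Kothari *et al*. (2017). Step (ii) is an analytic form of the rank method of Razborov (1990), as developed by Robere *et al*. (2016) and Pitassi and Robere (2017). Step (iii) uses a monotonization argument found in Lovett *et al*. (2022). The main new step is (iv), a rescaling that removes all dependence on $\varepsilon$.

**Proof :** The hypotheses imply $n\ge256$. Put $R=(2^\lambda n^7)^k$, so that $2^D\ge R^{10}$.

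For a partial pointer $\sigma\in[M]^I$, let $X_\sigma$ be the set of its extensions, and let $Y_\sigma=\{\beta:\mu_I(\beta_\sigma)>0\}$. Let $P$ be the set of partial pointers with $|I|\le k$, including the empty one. Then $|P|\le n^{6k}\le R/n^k$.

Write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Let $m_S=\mathbb E_{\mu_S}\chi_S$ for $|S|\le D$, and $m_S=0$ otherwise. The function $\psi=\sum_Sm_S\chi_S$ satisfies $\|\psi\|_\infty\le n^D$ and

$$\mathbb E[\psi g]=\mathbb E_{\mu_I}g\quad\text{if }g\text{ depends only on }z_I,\ |I|\le D.\tag{5}$$

For a matrix $W$ on $X\times Y$, put $L(W)=\mathbb E[\psi(\beta_\alpha)W(\alpha,\beta)]$. We write $ug$ for the matrix $u(\alpha)g(\beta)$.

**(i) $L$ is almost nonnegative on nonnegative rank-one matrices.**

For $\sigma\in[M]^I$, call a nonempty set $X'\subseteq X_\sigma$ *$\sigma$-spread* if, for every $S$ disjoint from $I$, each value of $\alpha_S$ has probability at most $n^{-3|S|}$ in $X'$.

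Given a nonempty $X''\subseteq X$, choose $\sigma$ with maximal domain $I$ such that at least a fraction $n^{-3|I|}$ of $X''$ extends $\sigma$. Then $X'=X''\cap X_\sigma$ is $\sigma$-spread. Since $d(X')\le M^{-|I|}$, we have

$$d(X')\ge n^{-3|I|}d(X''),\qquad d(X'')\le n^{-|I|}.\tag{6}$$

We claim that, for $u,g\ge0$ and any $\sigma$-spread $X'$ with $|I|\le D/2$,

$$L(1_{X'}g)\ge d(X')\Big(\tfrac12\mathbb E[\mu_I(\beta_\sigma)g(\beta)]-2^{-D}\|g\|_2\Big),\tag{7}$$

$$L(ug)\ge-2^{1-D}(\|u\|_\infty\,\mathbb Eu)^{1/2}\|g\|_2.\tag{8}$$

First let $X'$ be $\sigma$-spread with $I$ arbitrary, and condition on $\beta_\sigma=\zeta$. Then

$$\Psi(\beta):=\mathbb E_{\alpha\in X'}\psi(\beta_\alpha)=\sum_{S\cap I=\varnothing}c_Sq_S(\beta),$$

where $q_S(\beta)=\mathbb E_{\alpha\in X'}\chi_S(\beta_\alpha)$ and $c_S=\sum_{J\subseteq I}m_{J\cup S}\chi_J(\zeta)$. Always $|c_S|\le2^{|I|}$. If $|I|+|S|\le D$, then

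$$c_S=2^{|I|}\,\mathbb E_{\mu_{I\cup S}}[1_{z_I=\zeta}\,\chi_S],\qquad\text{so}\quad|c_S|\le c_\varnothing=2^{|I|}\mu_I(\zeta).$$

The $q_S$ are mutually orthogonal polynomials of degree $|S|$ in independent signs that the conditioning does not affect. The quantity $\|q_S\|_2^2$ is the collision probability of $\alpha_S$, so it is at most $n^{-3|S|}$. Hence $\sum_{|S|=j}\|q_S\|_2^2\le n^{-2j}$, and $\|\Psi\|_2\le2^{|I|+1}$.

Now let $|I|\le D/2$. Write $\Psi=c_\varnothing(1+A)+B$, where $B$ collects the terms with $|S|>D/2$, and $A=0$ if $c_\varnothing=0$. Bonami's inequality states that $\|q\|_t\le(t-1)^{j/2}\|q\|_2$ for $t\ge2$ and a polynomial $q$ of degree $j$ in uniform signs (O'Donnell, 2014, Chapter 9). It gives

$$\|A\|_{2D}\le\sum_{j\ge1}(2D)^{j/2}n^{-j}\le\tfrac18.$$

Pointwise, $\Psi\ge c_\varnothing/2-c_\varnothing|2A|^D-|B|$. The last two terms have total 2-norm at most $2^{D/2}(4^{-D}+2n^{-D/2})\le2^{-D}$ for every $\zeta$. The Cauchy–Schwarz inequality gives (7).

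For (8), first let $u$ be the indicator of a set of density $\gamma$. Partition this set by repeatedly removing spread subsets as above. By (7), the parts with $|I|\le D/2$ contribute at least $-\gamma2^{-D}\|g\|_2$.

The parts with $|I|=j$ have total density at most $\min(\gamma,n^{-j})\le\sqrt\gamma\,n^{-j/2}$, by (6) applied when the first of them is removed. So the remaining parts contribute at most

$$\sqrt\gamma\,\|g\|_2\sum_{j>D/2}2^{j+1}n^{-j/2}\le2^{-D}\sqrt\gamma\,\|g\|_2$$

in absolute value. This proves (8) for indicators. For general $u$, integrate over its level sets and use the concavity of the square root.

**(ii) $L$ is small on short sums of null matrices.**

Call $ug$ *null* if, for some $\sigma\in P$, the function $u$ vanishes outside $X_\sigma$ and $g$ vanishes on $Y_\sigma$. Signs and magnitudes are unrestricted, so scaling rows and columns preserves nullity. We claim that

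$$|L(W)|\le2^{-D}\sqrt R\,\|W\|_2\quad\text{if }W\text{ is a sum of at most }R\text{ null matrices}.\tag{9}$$

Let $W^*(\alpha,\beta)=(\psi\chi_{[n]})(\beta_\alpha)\,W(\alpha,\beta)$. In the contribution of a null summand with $\sigma\in[M]^I$, we may replace $\psi$ by $\psi'(z)=\psi(z)1_{\mu_I(z_I)=0}$. By (5), the Fourier coefficients of $\psi'$ vanish for $|S|\le D-k$. So $\psi'\chi_{[n]}$ is a combination of the $\chi_{[n]\setminus S}$ with $|S|>D-k$. The matrix $\chi_{[n]\setminus S}(\beta_\alpha)$ has at most $M^{n-|S|}$ distinct rows. Therefore

$$\operatorname{rank}W^*\le R\sum_{j>D-k}n^jM^{n-j}\le R\,|X|\,n^{-3(D-k)}.$$

The functions $\beta\mapsto\chi_{[n]}(\beta_\alpha)$, $\alpha\in X$, are orthonormal. By Bessel's inequality, the squared norms of their projections onto the row space of $W^*$ sum to at most its rank. Thus

$$|L(W)|=\big|\mathbb E[W^*(\alpha,\beta)\chi_{[n]}(\beta_\alpha)]\big|\le\|W^*\|_2\sqrt{\frac{\operatorname{rank}W^*}{|X|}}\le\sqrt R\,n^{-(D-3k)/2}\|W\|_2,$$

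which implies (9).

**(iii) Many rows of $X_0$ extend no thin partial pointer.**

Call $\sigma\in P$ *thin* if $d(Y_0\cap Y_\sigma)<2/R$. For each thin $\sigma\in[M]^I$, fix a string $\zeta^\sigma$ in the support of $\mu_I$. The event that $\beta_\sigma=\zeta^\sigma$ for some thin $\sigma$ has probability at most $1-d(Y_0)+2|P|/R$.

Replacing every $\zeta^\sigma$ by the all-ones string does not increase this probability. To see this, make the replacement at one table position at a time, and condition on all other positions. Among the patterns that match the other positions, either none exists, or one does not involve this position, or all of them involve it. In the first two cases nothing changes. In the third, the conditional probability goes from at least $1/2$ to exactly $1/2$.

Given a random $\beta$, choose $\alpha_i$ uniformly among the ones in its $i$th row, or uniformly in $[M]$ if there are none. Then $\alpha$ is uniform, and $\beta_\alpha$ is all ones with probability at least $1-n2^{-M}$. Hence the set $X_1$ of pointers in $X_0$ extending no thin $\sigma$ satisfies

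$$d(X_1)\ge2^{-k}-2n^{-k}-n2^{-M}\ge2^{-k-1}.$$

**(iv) A short factorization can be trimmed and rescaled.**

Suppose the theorem fails. Then on $X_0\times Y_0$,

$$f(\beta_\alpha)=\sum_{i=0}^{\ell}u_i(\alpha)g_i(\beta),\qquad\ell<2^k,$$

with $u_i,g_i\ge0$, $u_0=\varepsilon$ and $g_0=1$. Set every $u_i$ to zero outside $X_1$ and every $g_i$ to zero outside $Y_0$.

A *trimming* $\pi$ gives, for each $i$ and $\alpha\in X_1$, a distribution $\pi_i(\cdot\mid\alpha)$ on the $\sigma\in P$ that $\alpha$ extends. We require $\pi_0$ to choose the empty $\sigma$. Define

$$T_\pi(\alpha,\beta)=\sum_{i,\sigma}u_i(\alpha)\pi_i(\sigma\mid\alpha)\,g_i(\beta)1_{Y_\sigma}(\beta).\tag{10}$$

On $X_1\times Y_0$ we have $\varepsilon\le T_\pi\le\max f$, and elsewhere $T_\pi=0$. The matrix $f(\beta_\alpha)$ is the sum of the null matrices $1_{X_\sigma}(\alpha)f_I(\beta_\sigma)$, and the terms removed in (10) are null too. So $T_\pi$ is a sum of at most $(\ell+1)|P|$ null matrices.

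For $\varphi\in[0,\Gamma]^Y$, put

$$\theta(\alpha)=\mathbb E_\beta\big[T_\pi(\alpha,\beta)e^{-\varphi(\beta)}\big],\qquad\Phi_\pi(\varphi)=\mathbb E_{\alpha\in X_1}\ln\theta(\alpha)+R\,\mathbb E\varphi.$$

The function $\Phi$ is continuous in $(\pi,\varphi)$ and convex in $\varphi$. Since $d(Y_0)\ge2^{-k}\ge2/R$, Jensen's inequality on $Y_0$ gives

$$\Phi_\pi(\varphi)\ge\ln(\varepsilon d(Y_0))+\tfrac R2\,\mathbb E\varphi.$$

Also $\Phi_\pi(0)\le\ln\max f$. We can therefore fix $\Gamma$ so large that, for every $\pi$, no minimizer has a coordinate equal to $\Gamma$.

Let $\tilde g_i=g_ie^{-\varphi}$. Let $t_i(\sigma)$ be the largest $t\ge0$ such that $\tilde g_i1_{Y_\sigma}\ge t$ on a set of density at least $R^{-3}$. This order statistic is continuous in $\varphi$. Let $t_i^*(\alpha)$ be the minimum of $t_i(\sigma)$ over the $\sigma\in P$ that $\alpha$ extends.

Assign to $(\pi,\varphi)$ the set of all pairs $(\pi',\varphi')$ such that

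- $\varphi'$ minimizes $\Phi_\pi$;
- for $i\ge1$, each $\pi'_i(\cdot\mid\alpha)$ is supported on partial pointers attaining $t_i^*(\alpha)$, computed from $\varphi$.

This correspondence on a compact convex set has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\pi,\varphi)$, which we now use.

Put $\tilde u_i=u_i/\theta$ and $W=T_\pi e^{-\varphi}/\theta$ on the rows in $X_1$, and zero on the other rows. Each row in $X_1$ has average 1. Let $c(\beta)$ be the average of column $\beta$ over $X_1$. The derivative of $\Phi_\pi$ in $\varphi(\beta)$ is $(R-c(\beta))/|Y|$. Hence

$$c(\beta)\le R,\quad\text{with equality if }\varphi(\beta)>0.\tag{11}$$

As $\mathbb Ec=1$, the set where $\varphi>0$ has density at most $1/R$. So $t_0(\sigma)=1$ for every $\sigma$ that is not thin, and $\pi_0$ is also supported on minimizers.

**(v) The rescaled matrix contradicts (i) and (ii).**

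Let $Z$ be the set of tables at which $\tilde g_i1_{Y_\sigma}>t_i(\sigma)$ for some $(i,\sigma)$. There are at most $R$ such pairs, so $d(Z)\le R^{-2}$. By (11) and Markov's inequality, at least half of the rows in $X_1$ satisfy $\mathbb E_\beta[W1_Z]\le1/2$.

Outside $Z$ we have $W(\alpha,\beta)\le\sum_i\tilde u_i(\alpha)t_i^*(\alpha)$. For those rows, this sum is therefore at least $1/2$. So there are an index $j$ and a set $X_2\subseteq X_1$ of density at least $2^{-2k-2}$ on which

$$\tilde u_j(\alpha)t_j^*(\alpha)\ge2^{-k-1}\ge1/R.$$

By (6), $X_2$ contains a $\tau$-spread set $X'$ with $\tau\in P$ and $d(X')\ge1/R$. Put $t=t_j(\tau)$. For $\alpha\in X'$ we have $t\ge t_j^*(\alpha)>0$, and so $\tilde u_j(\alpha)\ge1/(Rt)$. The set $Y'=\{\beta\in Y_\tau:\tilde g_j(\beta)\ge t\}$ has density at least $R^{-3}$. Define

$$u'=1_{X'}/(Rt)\le\tilde u_j,\qquad g'=t\,1_{Y'}\le\tilde g_j,\qquad K=u'g'.$$

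By (7) and the bound on the nonzero probabilities,

$$L(K)\ge R^{-2}\big(\tfrac12R^{-4}-2^{-D}\big)\ge R^{-7}.\tag{12}$$

Split $K=K_1+K_2$, where $K_1(\alpha,\beta)=K(\alpha,\beta)\sum_\sigma\pi_j(\sigma\mid\alpha)1_{Y_\sigma}(\beta)$. Then $K_2$ is a sum of $|P|$ null matrices. So $W+K_2$ is a sum of at most $(\ell+2)|P|\le R$ null matrices.

Next, use $\tilde u_j\tilde g_j-u'g'=(\tilde u_j-u')\tilde g_j+u'(\tilde g_j-g')$ in the rescaled form of (10). It shows that $W-K_1$, like $W$, is a sum of at most $R$ nonnegative rank-one matrices $ug\le W$. The row and column averages of $W$ give, for each such matrix,

$$\|ug\|_2^2\le\|u\|_\infty\,\mathbb Eu\,\|g\|_2^2\le(\|u\|_\infty\,\mathbb Eg)(\mathbb Eu\,\|g\|_\infty)\le R.$$

In particular $\|W+K_2\|_2\le2R^{3/2}$. Now (9) and (8) yield

$$L(K)=L(W+K_2)-L(W-K_1)\le2^{1-D}R^2+2^{1-D}R^{3/2}\le4R^{-8},$$

contradicting (12). □

## 6. A Comparison of Size and Height

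**Theorem 3 :** There is an absolute constant $C$ such that, for all integers $r\ge N\ge2$ with $N\ge(C\log r)^{65}$, the following holds. There is a connected graph with at most $N$ nodes, at most $3N$ edges and three groups on which every strong formulation of size at most $r$ has height at least

$$2^{N/(C\log r)^{65}}.$$

**Proof :** Put $k=\lceil\log(r+3)\rceil$. We build one part of the graph for each of many primes, and show that a single right-hand side is divisible by all of them.

**(i) A system of equations for each prime $p\le4^k$.**

An *exact-one system* has its variables divided into three classes, indexed modulo 3. It consists of *triple equations* $z_i+z_j+z_l=1$, with one variable from each class, and *zero equations* $z_i=0$. Every variable occurs in a triple equation. A *$b$-solution* of a system is an integer solution after each constant 1 is replaced by the integer $b$.

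We construct an exact-one system with $O(k^5)$ variables and equations such that

- (a) if it has a $b$-solution, then $p$ divides $b$;
- (b) its variables have a local family meeting the hypotheses of Theorem 2, and each $\mu_I$ is supported on assignments satisfying all equations whose variables lie in $I$.

The system expresses a Tseitin contradiction modulo $p$; compare Buss *et al*. (2001).

We begin with equations of the forms $u+v=w$, $u=0$ and $u=1$. The equations

$$u'+w=u,\qquad v'+w=v,\qquad u'+v'=w'$$

imply $u+v=w'+2w$, and they have a 0-1 solution for all bits $u,v$. Thus they form a half adder. Two half adders and an equation adding their carries form a full adder.

Two ripple-carry adders with common output bits then express $A+B=A'+pe$, for binary numbers $A,B,A'$ and a bit $e$, using $O(k)$ equations. Each bit of $pe$ is $e$ or zero. This device computes addition modulo $p$. Its identity is a linear consequence of homogeneous equations, so it holds in every $b$-solution.

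Take an $h\times h$ array of binary numbers, and call its rows and columns *lines*. Sum each line modulo $p$ with a chain of these devices. Fix the bits of the final sum to represent 1 for the first row and 0 for every other line. In a $b$-solution, summing the array by rows and by columns gives $b\equiv0\pmod p$.

To obtain an exact-one system, introduce variables $o^1,o^2,o^3$ with zero equations, where superscripts denote classes. Replace each $u$ by six variables $u^c,\bar u^c$, and impose $u^i+\bar u^j+o^l=1$ for all permutations $(i,j,l)$ of the classes. In a $b$-solution the three $u^c$ are equal, and $\bar u^c=b-u^c$. Replace $u+v=w$ by $u^1+v^2+\bar w^3=1$, replace $u=0$ by $u^1=0$, and replace $u=1$ by $\bar u^1=0$. This proves (a). There are $n\ge h^2$ variables, and $O(h^2k)$ variables and equations in all.

Each array in $\mathbb Z_p^{h\times h}$ gives a 0-1 value to every variable by running the adders. The only equations that can fail are those fixing the final sum of a line whose sum is wrong. Each value is a function of at most two linear forms over $\mathbb Z_p$ in the entries of one line, which we call the *owner* of the variable.

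For $|I|\le D:=h-2$, choose a set $U$ of fewer than $h$ lines containing the owners of $I$. Let $\mu_I$ be the distribution of the values on $I$ for a uniform array with correct sums on $U$.

This does not depend on $U$. Indeed, each line of $U$ has an entry in no other line of $U$. So the conditions on the additional lines hold with the same probability, whatever the entries on the owners are. Hence the $\mu_I$ form a local family. Adding one suitable line to $U$ shows that $\mu_I$ satisfies any given equation within $I$.

The at most $2|I|$ relevant linear forms are jointly uniform on an affine space. So every nonzero probability is at least $p^{-2|I|}$, and we may take $\lambda=4k$. With $h=C_1k^2$ for a sufficiently large integer constant $C_1$, we have $n\ge D\ge10k(\lambda+7\log n)$. This proves (b).

**(ii) The graph and its trees.**

We encode these systems by trees and three-way partitions. For a different encoding of linear equations with three labels, see Průša and Werner (2017).

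Start with three hubs $\rho_c\in V_{c-1}$, where $c$ is taken modulo 3. For each of the first $s$ primes $p_1,\dots,p_s$, take the system from (i), with its own $n$ and $M=n^4$, and add the following part.

- For each variable $i$ of class $c$ and each $l\in[M]$, add a node $(i,l)$ to $V_c$. Join it to $\rho_c$ by an edge $e(i,l)$.
- For each triple equation on $i_1,i_2,i_3$, listed by class, and each $(l_1,l_2,l_3)\in[M]^3$, add a node in no group. Join it to $(i_c,l_c)$ by an edge $e_c$ for $c=1,2,3$. These three edges form a *star*.

A part has $O(k^5M^3)=O(k^{65})$ nodes. If $C$ is large, we can choose $s\ge N/(C\log r)^{65}$ with at most $N$ nodes in total. The graph is connected and has at most $3N$ edges. Also $s<2^k$ and $p_s\le(s+1)^2\le4^k$, as (i) requires.

A pointer $\alpha$ for part $j$ selects the nodes $(i,\alpha_i)$, and hence one star for each triple equation. Let $\mathcal T_j(\alpha)$ consist of the following group Steiner trees:

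- each selected star;
- for each selected star and each $c$, that star with $e_{c-1}$ replaced by $e(i_c,\alpha_{i_c})$;
- for each zero equation $z_i=0$, the selected star of a fixed triple equation containing $i$, together with $e(i,\alpha_i)$.

Let $\xi_j(\alpha)$ be the average of their incidence vectors.

Suppose an integer inequality $a\cdot x\ge b$ is tight at all these trees. Comparing the first two types gives $a_{e_{c-1}}=a_{e(i_c,\alpha_{i_c})}$. So the numbers $z_i=a_{e(i,\alpha_i)}$ sum to $b$ on every triple equation. The third type gives the zero equations. By (a),

$$p_j\text{ divides }b.\tag{13}$$

**(iii) The multicuts.**

A table $\beta$ for part $j$ labels its nodes as follows. The hub $\rho_c$ gets label $c+1$. A node $(i,l)$ of class $c$ gets label $c-1$ if $\beta_{i,l}=1$, and $c+1$ otherwise. If exactly one leaf of a star has bit 1, its center gets the label of that leaf. Every other center gets label 1.

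Let $\kappa_j(\beta)$ be the incidence vector of the edges of part $j$ whose ends have different labels. No node of $V_c$ gets label $c$, and the hub labels do not depend on $\beta$. So for any tables $\beta^1,\dots,\beta^s$, the inequality

$$\Big(\sum_j\kappa_j(\beta^j)\Big)\cdot x\ge1\tag{14}$$

is one of the constraints (1).

The edge $e(i,l)$ is cut exactly when $\beta_{i,l}=1$. If the leaf of class $c$ is the only leaf of a star with bit 1, then $e_{c-1}$ is the only cut edge of that star. Thus the number of cut edges in a tree of $\mathcal T_j(\alpha)$ is a fixed function of three bits of $\beta_\alpha$. It equals 1 when those bits satisfy all equations among them. By (b),

$$\kappa_j(\beta)\cdot\xi_j(\alpha)=1+f_j(\beta_\alpha)\tag{15}$$

for a function $f_j$ of the form required in Theorem 2.

**(iv) One valid inequality is tight in every part.**

Let $Q$ be the projection of a strong formulation of size at most $r$, and let

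$$B=\{a:a\cdot x\ge1\text{ for all }x\in Q\}.$$

By Farkas' lemma, $B$ is the projection of a system with at most $r+1$ inequalities: the sign constraints on the multipliers, and one bound on the resulting right-hand side (compare Martin, 1991).

Call a sequence $(\alpha^1,\dots,\alpha^j,\beta^{j+1},\dots,\beta^s)$ *realized* if some $a\in B$ satisfies $a\cdot\xi_i(\alpha^i)=1$ for $i\le j$ and agrees with $\kappa_i(\beta^i)$ on part $i$ for $i>j$. Let $\omega_j$ be the probability that a uniform such sequence is realized. By (14) and strength, $\omega_0=1$. We claim that $\omega_j\ge\omega_{j-1}-2^{-k}$.

Fix all entries except the $j$th, and let $B'\subseteq B$ be defined by their conditions. These are equations, so $B'$ is again the projection of a system with at most $r+1$ inequalities. Let $Y_0$ be the set of tables that complete a realized sequence. Let $X_0$ be the set of pointers that do not. It suffices to prove $d(X_0)+d(Y_0)<1+2^{-k}$, since averaging over the fixed entries then gives the claim. We may assume that both sets are nonempty.

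Let $\alpha\in X_0$. Since $\xi_j(\alpha)\in Q$, the function $a\cdot\xi_j(\alpha)$ is at least 1 on $B'$, and by the choice of $\alpha$ it never equals 1. Its minimum over this polyhedron is attained. As $X_0$ is finite, there is $\varepsilon>0$ such that

$$a\cdot\xi_j(\alpha)-1-\varepsilon\ge0\qquad(a\in B',\ \alpha\in X_0).$$

We apply the factorization argument of Yannakakis (1991). By Farkas' lemma, each left side is a nonnegative combination of the constant 1 and the slacks of the system for $B'$. Evaluate these identities at one solution of that system witnessing each $\beta\in Y_0$. By (15), the matrix $f_j(\beta_\alpha)-\varepsilon$ on $X_0\times Y_0$ has nonnegative rank at most $r+2<2^k$. Theorem 2 now gives the required inequality.

It follows that $\omega_s\ge1-s2^{-k}>0$. So there are pointers $\alpha^1,\dots,\alpha^s$ and $a\in B$ with $a\cdot\xi=1$, where $\xi=\frac1s\sum_j\xi_j(\alpha^j)$. In particular $\xi\in Q$, but $(1-\eta)\xi\notin Q$ for every $\eta>0$.

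Take any finite description of $Q$ by integer inequalities. It contains an inequality $a'\cdot x\ge b$ that is tight at $\xi$ and has $b>0$, since otherwise $(1-\eta)\xi\in Q$ for small $\eta$. This inequality is valid for every group Steiner tree, so it is tight at every tree in every $\mathcal T_j(\alpha^j)$. By (13), $b$ is divisible by $p_1\cdots p_s$. Hence $b\ge2^s$. □

The large numbers are not confined to right-hand sides. The last inequality is tight at a three-edge star, so one of its edge coefficients is at least $b/3$.

Taking $r=\lceil N^{\log N}\rceil$ gives one family of graphs on which all strong formulations of polynomial size have height at least $2^{N/\mathrm{polylog}\,N}$ for large $N$. On these graphs (flow) has size $O(N)$ and height $2^{O(N)}$.

Finally, (sub3) has at most $N$ auxiliary variables and coefficients $0,\pm1$, and its projection has a compact formulation. Combining Theorem 3 with (3) shows that this number of variables is optimal up to a polylogarithmic factor.

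**Corollary 4 :** On the graph of Theorem 3, consider a strong formulation with any number of constraints, $t$ auxiliary variables, and integer entries at most $H$ in absolute value. If its projection is also the projection of a formulation of size at most $r$, then

$$(t+1)\log((t+1)H)\ge N/(C\log r)^{65}.$$

In particular, $t=\Omega(N/\log^{66}N)$ when $r$ and $H$ are polynomial in $N$.

## References

Buss, S., Grigoriev, D., Impagliazzo, R., and Pitassi, T. (2001), Linear gaps between degrees for the polynomial calculus modulo distinct primes, *Journal of Computer and System Sciences*, **62**, 267-289.

Ferreira, C. E. and de Oliveira Filho, F. M. (2006), Some formulations for the group Steiner tree problem, *Discrete Applied Mathematics*, **154**, 1877-1884.

Garg, N., Konjevod, G., and Ravi, R. (2000), A polylogarithmic approximation algorithm for the group Steiner tree problem, *Journal of Algorithms*, **37**, 66-84.

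Goemans, M. X. and Myung, Y.-S. (1993), A catalog of Steiner tree formulations, *Networks*, **23**, 19-28.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016), Rectangles are nonnegative juntas, *SIAM Journal on Computing*, **45**.

Göös, M., Pitassi, T., and Watson, T. (2020), Query-to-communication lifting for BPP, *SIAM Journal on Computing*, **49**.

Hajiaghayi, M. and Yun, C. (2026), Tight approximation bounds for group Steiner tree and directed Steiner tree, arXiv:2612.22610.

Hojny, C. (2020), Polynomial size IP formulations of knapsack may require exponentially large coefficients, *Operations Research Letters*, **48**.

Hojny, C. (2021), Strong IP formulations need large coefficients, *Discrete Optimization*, **39**.

Hrubeš, P. (2020), On ε-sensitive monotone computations, *Computational Complexity*, **29**.

Kothari, P. K., Meka, R., and Raghavendra, P. (2017), Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proceedings of STOC*; arXiv:1610.02704.

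Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J. (2022), Lifting with sunflowers, *Proceedings of ITCS*.

Martin, R. K. (1991), Using separation algorithms to generate mixed integer model reformulations, *Operations Research Letters*, **10**, 119-128.

Myung, Y.-S. (2011), A comparison of group Steiner tree formulations, *Journal of the Korean Institute of Industrial Engineers*, **37**, 191-197.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Oliveira, M. de O. and Pudlák, P. (2019), Representations of monotone Boolean functions by linear programs, *ACM Transactions on Computation Theory*, **11**.

Part, F. (2026), Nonnegative rank bounds for the algebraic monotone calculus, arXiv:2611.01055.

Pitassi, T. and Robere, R. (2017), Strongly exponential lower bounds for monotone computation, *Proceedings of STOC*.

Průša, D. and Werner, T. (2017), LP relaxation of the Potts labeling problem is as hard as any linear program, *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **39**.

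Razborov, A. A. (1990), Applications of matrix methods to the theory of lower bounds in computational complexity, *Combinatorica*, **10**, 81-93.

Reich, G. and Widmayer, P. (1990), Beyond Steiner's problem: a VLSI oriented generalization, *Lecture Notes in Computer Science*, **411**, 196-210.

Robere, R., Pitassi, T., Rossman, B., and Cook, S. A. (2016), Exponential lower bounds for monotone span programs, *Proceedings of FOCS*.

Salazar, J. J. (2000), A note on the generalized Steiner tree polytope, *Discrete Applied Mathematics*, **100**, 137-144.

Yannakakis, M. (1991), Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences*, **43**, 441-466.
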